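# Generalization in Clustering to Groups of Unobserved Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Krupka and Tishby proved that a clustering built from randomly observed features carries about as much information on a single unobserved feature as on an observed one. We extend this to the joint information on a group of features, where their bound is exponential in the group size. Let the observed features be drawn independently, and fix the alphabet size, the number of clusters and the confidence. Then $O(D\log(2D)/\epsilon^2)$ observed features suffice for every clustering to generalize to groups of sizes $1,\dots,D$, with error $\epsilon$ on average over the sizes. For small $\epsilon$ this order is optimal. Already with binary features and two clusters, no algorithm finds a nearly best clustering from fewer. For one prescribed size $d$, $O(d^2/\epsilon^2)$ features suffice. Both upper bounds follow from a generalization theorem with a nearly $1/n$ error term, in which a small fraction of the group is erased on one side of the comparison.

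## 1 Introduction

A clustering is useful when it predicts attributes that played no part in forming it. Krupka and Tishby [1, 2] made this precise by fixing the instances and drawing the features at random. They compared the mean information $I_{ob}$ between the cluster label and an observed feature with the expected information $I_{un}$ on a new feature. For $n$ observed features with $s$ values each and $k$ clusters, their generalization theorem states that

$$\Pr\Big\{\sup_T|I_{ob}-I_{un}|>\epsilon\Big\}\le 8(\log k)\exp\Big(-\frac{n\epsilon^2}{8\log^2k}+\frac{4ks}{\epsilon}\log k-\log\epsilon\Big).\tag{1}$$

This criterion examines one feature at a time. It counts redundant features repeatedly, and it misses relations between features. For example, the parity of two independent fair bits has no information on either bit, although it is determined by the pair. We therefore ask about the joint information on $d$ random features. One can apply (1) by merging each group into one feature, but the alphabet then has $s^d$ values.

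We show that this exponential cost can be avoided. Theorem 1 compares observed and unobserved joint information, uniformly over clusterings, after erasing each feature of one group with probability $\theta$. For fixed $s$, $k$ and $\theta$, its error is $O(d\log n/n)$. Theorem 2 removes the erasures, and Theorem 3 shows that maximizing observed joint information is nearly optimal. Theorem 4 is a lower bound for all algorithms. Table 1 lists the resulting sample sizes.

**Table 1:** Number of observed features for error $\epsilon$ at constant confidence, up to absolute constants.

| Target | From (1) | This paper |
|---|---|---|
| One feature | $sk\log^3k/\epsilon^3$ | $s\log^3k\,\log(e+\log k)/\epsilon^2$ |
| A group of size $d$ | $d\,s^dk\log^3k/\epsilon^3$ | $d^2s\log^3k\,\log(e+\log k)/\epsilon^2$ |
| Average over sizes $1,\dots,D$ | $D\,s^Dk\log^3k/\epsilon^3$ | $Ds\log^3k\,\log(e+D\log k)/\epsilon^2$ |
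| Lower bound for the previous row ($k=2^b$, $D\ge b$, small $\epsilon$) | none | $D\log^2k\,\log(2D/b)/\epsilon^2$ |

**Related work.** The closest results are those of [1, 2], from which we take the model and the idea of subsampling instances. We know of no earlier bound for joint information in this model that is subexponential in $d$.

Several of our tools come from elsewhere. Change of measure is the basis of PAC-Bayesian analysis, which Seldin and Tishby applied to clustering [3]. Offset Rademacher processes are from Liang, Rakhlin and Sridharan [4]. Cancelling first-order terms between two half-samples is the antithetic device of multilevel Monte Carlo [5].

Sorting coordinates by scale follows the work of Bourgain [6] and Haviv and Regev [7] on restricted isometries. Burstein, Iosevich and Krause [8] use an entropy potential to obtain short descriptions in that problem, and our descriptions are in the same spirit, with iterative proportional fitting [9] as the update. Finally, exchanging features one at a time is the argument by which comparisons with erasure channels tensorize; see Polyanskiy and Wu [10].

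## 2 Mathematical Formulation and Analysis

The instances form a finite set $[m]$ with a distribution $\mu$, which is uniform in [1]. A *feature* is a map $[m]\to[s]$, where $s\ge2$. The observed features $X_1,\dots,X_n$ are drawn independently from an arbitrary distribution $\nu$ on features. Uniform selection from a long list, as in [1], is a special case.

A *clustering* $T$ assigns to each instance a label in $[k]$, where $k\ge2$. We also allow soft clusterings, which assign a distribution over labels. Mutual information is always computed over a random instance drawn from $\mu$, with the features held fixed. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between appearances.

The *observed* and *unobserved information of order $d$* are

$$I_{ob}^{d}(T)=\binom nd^{-1}\sum_{S\subseteq[n],\,|S|=d}I\big(T;(X_j)_{j\in S}\big),\qquad I_{un}^{d}(T)=E\,I(T;Y_1,\dots,Y_d),$$

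where $Y_1,\dots,Y_d$ are new independent draws from $\nu$. Both vanish at $d=0$, are nondecreasing in $d$, and are at most $\log k$. At $d=1$ they equal $I_{ob}$ and $I_{un}$.

Erasing each feature of the group independently with probability $\theta\in(0,1)$ gives

$$I_{ob}^{d,\theta}=E\,I_{ob}^{B_d},\qquad I_{un}^{d,\theta}=E\,I_{un}^{B_d},\qquad B_d\sim\mathrm{Binomial}(d,1-\theta),$$

where the expectation is over $B_d$. Throughout, we write

$$\kappa=s\log k\cdot\log(e+\theta^2n/s).$$

We begin with single features. The following lemma is proved after Theorem 1.

**Lemma 1** *For every $\mu$, $\nu$, $n\ge1$ and $\theta\in(0,1)$, let $Z$ be either $\sup_T\{(1-\theta)I_{ob}^1-I_{un}^1\}$ or $\sup_T\{(1-\theta)I_{un}^1-I_{ob}^1\}$. Then*

$$E\exp\Big(\frac{c\,\theta nZ}{\log k}\Big)\le e^{\kappa}.$$

All such suprema are nonnegative, because the constant clustering is allowed. Hence $c$ may always be decreased.

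**Theorem 1 (Generalization Theorem for Groups)** *Let $1\le d\le n/2$ and $\theta\in(0,1)$, and set*

$$\Delta_{d,\theta}=\sup_T\max\big\{I_{ob}^{d,\theta}-I_{un}^{d},\ I_{un}^{d,\theta}-I_{ob}^{d}\big\}.$$

*Then $E\exp\big(c\theta n\Delta_{d,\theta}/(d\log k)\big)\le2e^\kappa$. In particular, for every $\epsilon>0$,*

$$\Pr\{\Delta_{d,\theta}>\epsilon\}\le2\exp\Big(-\frac{c\,\theta n\epsilon}{d\log k}+s\log k\,\log\Big(e+\frac{\theta^2n}{s}\Big)\Big).$$

The bound does not involve $m$, and the complexity term $\kappa$ does not involve $d$.

For $d=1$ this is a relative deviation bound. Put $\Gamma=\log k\,\big(s\log k\log(e+n/s)+\log(2/\delta)\big)$ and fix $I>0$. Optimizing $\theta$ shows that, with probability at least $1-\delta$, every clustering with $I_{un}\le I$ satisfies
$$|I_{ob}-I_{un}|\le C\big(\sqrt{I\Gamma/n}+\Gamma/n\big).$$
This matters for sparse data, such as the ratings studied in [1], where the information is small.

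**Proof:** Take a uniformly random injection $\iota:[d]\to[n]$ and new features $Y_1,\dots,Y_d$. For $0\le a\le d$, fill $d$ slots as follows. A slot $b\le a$ contains $X_{\iota(b)}$, independently replaced by a constant feature with probability $\theta$. A slot $b>a$ contains $Y_b$.

Let $H_a(T)$ be the information between $T$ and the slots, averaged over $\iota$, the erasures and the $Y_b$. Then $H_0=I_{un}^d$ and $H_d=I_{ob}^{d,\theta}$.

Fix $a\ge1$. Let $\xi$ consist of $\iota(1),\dots,\iota(a-1)$, the erasures in those slots, and $Y_{a+1},\dots,Y_d$. Let $V$ be the tuple of features in the slots other than $a$, and put $\mu_v=\mu(\cdot\mid V=v)$. By the chain rule,

$$H_a-H_{a-1}=E_\xi\sum_v\mu(V=v)\Big[\frac{1-\theta}{n-a+1}\sum_{j\notin\iota([a-1])}I_{\mu_v}(T;X_j)-E_YI_{\mu_v}(T;Y)\Big].$$

Let $Z_{a,\xi,v}$ be the supremum of the bracket over $T$. Condition on $\xi$ and on $X_{\iota(1)},\dots,X_{\iota(a-1)}$. This fixes the weights $\mu(V=v)$ and the distributions $\mu_v$. The remaining $n-a+1\ge n/2$ observed features are still independent draws from $\nu$.

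Lemma 1, applied to $\mu_v$, therefore bounds the conditional expectation of $\exp(c\theta nZ_{a,\xi,v}/\log k)$ by $e^\kappa$, after halving $c$. Moreover,

$$\frac1d\sup_T(H_d-H_0)\le\frac1d\sum_{a=1}^dE_\xi\sum_v\mu(V=v)Z_{a,\xi,v}.$$

The right side is an average. By Jensen's inequality, the left side obeys the same exponential moment bound.

For the other direction, let a slot $b\le a$ contain $Y_b$, erased with probability $\theta$, and let a slot $b>a$ contain $X_{\iota(b)}$. Now $H_0=I_{ob}^d$ and $H_d=I_{un}^{d,\theta}$. Conditioning on the slots other than $a$ leaves $n-d+a\ge n/2$ unused observed features, and the second case of Lemma 1 applies in the same way. Adding the two moment bounds and using Markov's inequality completes the proof. □

We now turn to Lemma 1, which needs three further lemmas. For distributions on $[s]$, write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This is a metric bounded by $\sqrt2$.

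**Lemma 2** *(a) We have $h(P,Q)^2\le KL(P\|Q)$. If $P\le e^wQ$ with $w\ge1$, then $g=KL(P\|Q)$ satisfies*

$$g\le w,\qquad g\le Cw\,h(P,Q)^2,\qquad \sum_aP(a)\log^2\frac{P(a)}{Q(a)}\le Cwg.$$

*(b) If $\hat P$ is the empirical distribution of $r$ independent draws from $P$, then $\|KL(\hat P\|P)\|_{L^2}\le6s/r$.*

**Proof:** Put $\psi(y)=y\log y-y+1\ge0$, so that $g=\sum_aQ(a)\psi(P(a)/Q(a))$.

(a) The first claim follows from $\psi(y)-(\sqrt y-1)^2=2\sqrt y\,\psi(\sqrt y)$. The bound $g\le w$ is immediate.

On $[0,e^2]$, the ratios $\psi(y)/(\sqrt y-1)^2$ and $y\log^2y/\psi(y)$ extend continuously and are therefore bounded. For $e^2\le y\le e^w$, we have $\frac12y\log y\le\psi(y)\le wy$ and $(\sqrt y-1)^2\ge y/4$. These facts give the last two claims.

(b) Write $r\,KL(\hat P\|P)=\sum_a\lambda_a\psi(N_a/\lambda_a)$, where $N_a$ is binomial with mean $\lambda_a=rP(a)$. Consider one term.

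If $\lambda\ge1$, the term is at most $(N-\lambda)^2/\lambda$. Its $L^2$ norm is at most $2$, since $E(N-\lambda)^4\le\lambda+3\lambda^2$.

If $\lambda<1$, the term is at most $N^2+N\log(1/\lambda)+1$. Since $EN^4\le15$ and $EN^2\le2\lambda$, its norm is at most $\sqrt{15}+\sqrt8/e+1<6$. Summing over $a$ gives the result. □

For the next two lemmas, fix features $x_1,\dots,x_n$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For a distribution $\rho$ on instances, let $P_j^\rho$ be the law of $x_j$ under $\rho$. Put

$$Q_j=P_j^\mu,\qquad g_j(\rho)=KL(P_j^\rho\|Q_j),\qquad \mathcal R_w=\{\rho:\rho\le e^w\mu\}.$$

Lemma 3 is designed for a fixed set of features whose distances $h(P_j^\rho,Q_j)$ are all of order $\tau$.

**Lemma 3** *Let $J\subseteq[n]$, $\tau,\alpha\in(0,1]$ and $w\ge1$. There is a function $U(\sigma)\ge0$ with $Ee^U\le2$ such that, for all $\sigma$ and all $\rho\in\mathcal R_w$,*

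$$\sum_{j\in J}\sigma_jg_j\le C\alpha\sum_{j\in J}\Big(\frac{g_j^2}{w\tau^2}+g_j+\tau^2\Big)+\frac C\alpha\big(sw^2+w\tau^2U\big).\tag{2}$$

**Proof:** Let $F_j$, $j\in J$, be functions of $r$ instances, and let $\lambda>0$. Define

$$\Xi(\sigma)=E_{\mu^r}\exp\Big(\lambda\sum_j\sigma_jF_j-\frac{\lambda^2}2\sum_jF_j^2\Big).$$

Since $\cosh y\le e^{y^2/2}$, we have $E\,\Xi\le1$. Also $KL(\rho^r\|\mu^r)\le rw$, so the Gibbs variational inequality gives

$$\sum_j\sigma_jE_{\rho^r}F_j\le\frac\lambda2\sum_jE_{\rho^r}F_j^2+\frac{rw+\log\Xi}{\lambda}.\tag{3}$$

Set $r_t=2^t\lceil s/\tau^2\rceil$ for $t\ge0$. For a tuple of instances, let $G_j=KL(\hat P_j\|Q_j)$, where $\hat P_j$ is the empirical law of $x_j$ on the tuple. On $r_0$-tuples, define $F_{j,0}=G_j$. On $r_t$-tuples with $t\ge1$, define

$$F_{j,t}=G_j(\text{whole tuple})-\tfrac12G_j(\text{first half})-\tfrac12G_j(\text{second half}).$$

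These functions do not depend on $\rho$. When the instances are drawn from $\rho$, almost surely

$$G_j=KL(\hat P_j\|P_j^\rho)+\sum_a\hat P_j(a)\log\frac{P_j^\rho(a)}{Q_j(a)}.\tag{4}$$

The last sum has mean $g_j$. By telescoping and Lemma 2(b), $\sum_{t\ge0}EF_{j,t}=g_j$.

For $t\ge1$, the last sum in (4) cancels in $F_{j,t}$, because it is linear in $\hat P_j$. For $t=0$, its variance is at most $Cwg_j/r_0$ by Lemma 2(a). Hence

$$EF_{j,0}^2\le C(\tau^4+g_j^2+w\tau^2g_j),\qquad EF_{j,t}^2\le C\tau^44^{-t}\quad(t\ge1).$$

Apply (3) at each level $t$, with $\lambda_0=\alpha/(w\tau^2)$ and $\lambda_t=\alpha2^{3t/2}/\tau^2$ for $t\ge1$. Let $\Xi_t$ be the corresponding variables, and put
$$U=\log\Big(1+\sum_{t\ge0}2^{-t-1}\Xi_t\Big).$$
Then $Ee^U\le2$ and $\log\Xi_t\le U+t+1$.

Level $0$ contributes at most the right side of (2). Level $t\ge1$ contributes at most

$$C\alpha2^{-t/2}|J|\tau^2+\alpha^{-1}\big(2^{1-t/2}sw+2^{-3t/2}\tau^2(U+t+1)\big).$$

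Summing over $t$ proves (2). □

The set of features at a given scale depends on $\rho$. The next proof describes these sets by short words, and one entropy budget pays for the words of all scales.

**Lemma 4** *For $\theta\in(0,1)$, the variable $W=\sup_T\sum_j(\sigma_j-\theta/2)I(T;x_j)$ satisfies $E\exp(c\theta W/\log k)\le e^\kappa$.*

**Proof:** Let $M$ be the least positive integer with $4^{-M}\le s/(\theta^2n)$, so that $M\le C\log(e+\theta^2n/s)$. Put $\tau_l=2^{-l}$ and $\beta=2^{-5M}$. Put $\alpha=c_0\theta$, where $c_0$ is a small constant chosen below.

For a distribution $P$ on $[s]$, let $P^*$ be the normalization of the vector $(\lceil s4^MP(a)\rceil)_a$. It has the same support as $P$, and $P^*\ge P/(1+4^{-M})$. Thus $KL(P\|P^*)\le4^{-M}$. The set $\mathcal G$ of all such roundings has size at most

$$\binom{s(4^M+2)}{s}\le\big(e(4^M+2)\big)^s.$$

*Step 1: describing $\rho$.* Fix an integer $w\ge1$ and $\rho\in\mathcal R_w$. Start with $\pi=\mu$, and run stages $l=1,\dots,M-1$. In stage $l$, call $j$ *violated* if $KL(P_j^\rho\|P_j^\pi)>\tau_l^2$. While more than $\beta n$ indices are violated, do the following:

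1. Choose a violated index $j$ uniformly at random, and put $P^*=(P_j^\rho)^*$.
2. Replace $\pi(i)$ by $\pi(i)P^*(x_j(i))/P_j^\pi(x_j(i))$ for every $i$ in the support of $\pi$.
3. Write the letter $(j,P^*)$.

At the end of the stage, write the letter $\#$. Let $\pi_l$ be the current distribution, $\mathcal B_l$ the set of indices still violated, and $N_l$ the number of updates made in the stage. After all stages, write one more $\#$ and set $N_M=0$.

Each update keeps $\pi$ a probability distribution whose support contains that of $\rho$. It decreases $KL(\rho\|\pi)$ by

$$KL(P_j^\rho\|P_j^\pi)-KL(P_j^\rho\|P^*)\ge\tau_l^2-4^{-M}\ge\tfrac34\tau_l^2.$$

Initially $KL(\rho\|\pi)\le w$. The procedure therefore stops, and $\sum_lN_l\tau_l^2\le4w/3$.

Let $\omega_l$ be the word written up to and including the $l$-th $\#$. Its length is $l+N_1+\dots+N_l$, so

$$\sum_{l=1}^M\tau_l^2|\omega_l|\le\sum_{l\ge1}l4^{-l}+\frac43\sum_lN_l\tau_l^2\le3w.\tag{5}$$

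For $l<M$, let $J_l$ consist of the indices outside $J_1\cup\dots\cup J_{l-1}$ with $h(P_j^{\pi_l},Q_j)>2\tau_l$. Let $J_M$ contain the remaining indices. The updates can be replayed from the letters, so $\omega_l$ determines both $l$ and $J_l$ without reference to $\rho$.

*Step 2: the cost of the words.* Give $\#$ the weight $1/4$ and every other letter the weight $1/(4n|\mathcal G|)$. Let $q(\omega)$ be the product of the weights of the letters of $\omega$. The sum of $q$ over all nonempty words is $1$.

For each word $\omega$ that can occur as some $\omega_l$, and each integer $w\ge1$, let $U_{\omega,w}$ be given by Lemma 3 for $(J_l,\tau_l,\alpha,w)$. Define

$$\Lambda(\sigma)=\log\Big(1+\sum_{\omega,w}q(\omega)2^{-w}e^{U_{\omega,w}}\Big).$$

This variable does not depend on $\rho$, and $Ee^\Lambda\le3$.

For fixed $\rho$, let $p_l$ be the law of $\omega_l$. Each random choice had probability at most $1/(\beta n)$, so

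$$\log\frac{p_l(\omega)}{q(\omega)}\le|\omega|\log\frac{4|\mathcal G|}{\beta}\le CsM|\omega|.$$

By Jensen's inequality, $E_{p_l}[U_{\omega,w}-\log(p_l/q)]\le\Lambda+w$ for every $\sigma$. Together with (5), this gives

$$\sum_l\tau_l^2E_{p_l}U_{\omega,w}\le\Lambda+CsMw.\tag{6}$$

*Step 3: the variance terms.* For $j\in J_l$, write $b_j=g_j^2/(w\tau_l^2)+g_j+\tau_l^2$. Put $\mathcal B=\bigcup_{l<M}\mathcal B_l$.

First let $j\in J_l\setminus\mathcal B$. Then $h(P_j^\rho,P_j^{\pi_{l'}})\le\tau_{l'}$ for every $l'<M$. If $l\ge2$, the index was not selected at stage $l-1$, so $h(P_j^\rho,Q_j)\le3\tau_{l-1}=6\tau_l$. This bound is trivial for $l=1$. Lemma 2 now gives $g_j\le Cw\tau_l^2$.

If $l<M$, we also have $h(P_j^\rho,Q_j)>\tau_l$, and hence $\tau_l^2\le g_j$. In all cases, $b_j\le Cg_j+4^{-M}$.

For $j\in\mathcal B$, the bound $g_j\le w$ gives $b_j\le3w4^M$. There are at most $M\beta n\le16^{-M}n$ such indices. Consequently, in every run,

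$$\sum_jb_j\le C\sum_jg_j+4wn4^{-M}\le C\sum_jg_j+4ws/\theta^2.\tag{7}$$

*Step 4: summation.* Add the inequalities (2) for $J_1,\dots,J_M$, average over the run, and insert (6) and (7). If $c_0$ is small enough, the coefficient of $\sum_jg_j$ is at most $\theta/2$. We obtain, for all $\sigma$, all integers $w\ge1$ and all $\rho\in\mathcal R_w$,

$$\sum_j(\sigma_j-\theta/2)\,g_j(\rho)\le\frac C\theta\big(sMw^2+w\Lambda\big).\tag{8}$$

Let $T$ have nonzero cluster masses $\gamma_t$, and put $\rho_t=\mu(\cdot\mid T=t)$. Then $I(T;x_j)=\sum_t\gamma_tg_j(\rho_t)$. Also $\rho_t\in\mathcal R_{w_t}$ for $w_t=\max\{1,\lceil\log(1/\gamma_t)\rceil\}$.

If $\gamma_t\ge k^{-2}$, then $w_t\le1+2\log k$. Otherwise $\gamma_tw_t^2\le C\sqrt{\gamma_t}\le C/k$. Therefore $\sum_t\gamma_tw_t^2\le C\log^2k$ and $\sum_t\gamma_tw_t\le C\log k$. Averaging (8) over the clusters gives

$$W\le\frac{C\log k}{\theta}(\kappa+\Lambda).$$

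Since $\kappa\ge2\log2>\log3$, we have $Ee^{\kappa+\Lambda}\le e^{2\kappa}$. Taking a square root by Jensen's inequality finishes the proof. □

**Proof of Lemma 1:** Let $X_1',\dots,X_n'$ be an independent copy of the sample. By Jensen's inequality and symmetry, in both cases it suffices to bound the exponential moment of

$$\sup_T\sum_j\big[(1-\theta)I(T;X_j)-I(T;X_j')\big].$$

Swap $X_j$ and $X_j'$ whenever $\sigma_j=-1$. This preserves the distribution, and the summand becomes

$$\big[(1-\tfrac\theta2)\sigma_j-\tfrac\theta2\big]I(T;X_j)+\big[-(1-\tfrac\theta2)\sigma_j-\tfrac\theta2\big]I(T;X_j').$$

We have $\pm(1-\frac\theta2)\sigma_j-\frac\theta2\le(1-\frac\theta2)(\pm\sigma_j-\frac\theta2)$. The supremum is therefore at most $W+W'$, where $W$ and $W'$ are the nonnegative variables of Lemma 4 for $(X,\sigma)$ and $(X',-\sigma)$. The Cauchy–Schwarz inequality and Lemma 4 give the claim. □

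Erasures mainly shift the curve $d\mapsto I^d$ sideways. Because the curve is monotone and bounded, a small shift changes it little on average. This lets us compare groups of equal size.

**Theorem 2** *Let $0<\epsilon\le\log k$ and $0<\delta<1$, and let $D,d$ be positive integers.*

*(a) If*
$$n\ge\frac{CD\log^2k}{\epsilon^2}\Big(s\log k\,\log(e+D\log k)+\log\frac2\delta\Big),\tag{9}$$
*then with probability at least $1-\delta$,*
$$\sup_T\frac1D\sum_{d=1}^D\big|I_{ob}^d-I_{un}^d\big|\le\epsilon.$$

*(b) If $n\ge Cd^2\epsilon^{-2}\log^2k\,\big(s\log k\log(e+\log k)+\log(2/\delta)\big)$, then $\sup_T|I_{ob}^d-I_{un}^d|\le\epsilon$ with probability at least $1-\delta$.*

**Proof:** (a) For large $C$, (9) implies $n\ge2D$. Let $f$ be either information curve of a clustering, and let $\theta\le1/2$. Then

$$f(d)-Ef(B_d)=\sum_{b=1}^d\big(f(b)-f(b-1)\big)\Pr\{B_d<b\}.$$

The sum $\sum_{d\ge b}\Pr\{B_d<b\}$ is the expected number of erasures before the $b$-th retained feature. It equals $b\theta/(1-\theta)\le2b\theta$. Thus

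$$\frac1D\sum_{d=1}^D\big(f(d)-Ef(B_d)\big)\le2\theta\log k.$$

For each $d$,

$$|I_{ob}^d-I_{un}^d|\le\Delta_{d,\theta}+(I_{ob}^d-I_{ob}^{d,\theta})+(I_{un}^d-I_{un}^{d,\theta}).$$

The supremum in (a) is therefore at most $4\theta\log k+\bar\Delta$, where $\bar\Delta=\frac1D\sum_{d\le D}\Delta_{d,\theta}$. Theorem 1 and Jensen's inequality give $E\exp(c\theta n\bar\Delta/(D\log k))\le2e^\kappa$.

Choose $\theta=\epsilon/(8\log k)$ and put $y=\theta^2n/s$. Then

$$\Pr\{\bar\Delta>\epsilon/2\}\le2\exp\big(-csy/D+s\log k\,\log(e+y)\big).$$

For any $A\ge1$, the condition $y\ge CA\log(e+A)$ implies $y\ge A\log(e+y)$. Take $A$ to be a large constant multiple of $D\log k$. Under (9), the positive term in the exponent is then at most half the size of the negative term, and the probability is at most $\delta$.

(b) Since $\Pr\{B_d<d\}\le\theta d$, we have $|I_{ob}^d-I_{un}^d|\le\Delta_{d,\theta}+\theta d\log k$. Choose $\theta=\epsilon/(2d\log k)$, and again put $y=\theta^2n/s$. Theorem 1 bounds $\Pr\{\Delta_{d,\theta}>\epsilon/2\}$ by $2\exp(-csy+s\log k\log(e+y))$. Conclude as in (a). □

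It remains to choose a clustering from the observed features.

**Definition 1 (Best joint information)** Let $\bar I_{un}=\frac1D\sum_{d\le D}I_{un}^d$. This is the expected information on a new group whose size is uniform in $\{1,\dots,D\}$. Let $\bar I_{un}^*$ be its maximum over hard clusterings with at most $k$ clusters.

**Definition 2 (Joint IobMax)** *Joint IobMax* returns a hard clustering $\hat T$ with at most $k$ clusters that maximizes $\bar I_{ob}=\frac1D\sum_{d\le D}I_{ob}^d$. For $D=1$, it is the IobMax rule of [1].

**Theorem 3** *Under the assumptions of Theorem 2(a), with probability at least $1-\delta$, we have $\bar I_{un}(\hat T)\ge\bar I_{un}^*-2\epsilon$.*

**Proof:** Let $T^*$ attain $\bar I_{un}^*$. On the event of Theorem 2(a),
$$\bar I_{un}(\hat T)\ge\bar I_{ob}(\hat T)-\epsilon\ge\bar I_{ob}(T^*)-\epsilon\ge\bar I_{un}^*-2\epsilon.\qquad\square$$

## 3 Worst-Case Evaluation

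We now test the dependence on $D$ and $\epsilon$ against a family of hard examples. The bound applies to every algorithm, including randomized algorithms and those that return soft clusterings.

**Theorem 4** *Let $k=2^b$, $D\ge b\ge1$ and $0<\epsilon\le2^{-22}\log k$. Suppose that, for every finite instance set with uniform $\mu$ and every distribution of binary features, an algorithm using $n$ observed features returns a clustering with at most $k$ labels and $\bar I_{un}\ge\bar I_{un}^*-\epsilon$, with probability at least $1/2$. Then*

$$n\ge\frac{cD\log^2k\,\log(2D/b)}{\epsilon^2}.$$

**Proof:** *Construction.* Put $R=2^{16}\lceil D/b\rceil$ and $K=bR$, so that $2^{16}D\le K\le2^{17}D$. The instances are the points of $\{0,1\}^K$. Their coordinates $z_1,\dots,z_K$ are divided into $b$ blocks of size $R$. A hidden set $A$ contains one uniformly chosen coordinate from each block.

Put $p=1/(2K)$, and choose a rational $\eta\le1$ with $2^{21}\epsilon<\eta\log k\le2^{22}\epsilon$. Under $\nu_A$, a feature equals $z_a$ with probability $(1+\eta)p$ if $a\in A$, and with probability $p$ otherwise. The remaining probability is placed on a constant feature. All probabilities are rational, so $\nu_A$ can be realized by uniform selection from a list.

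Let $\nu_0$ be the same distribution with $\eta=0$. Then

$$KL(\nu_A\|\nu_0)\le\chi^2(\nu_A\|\nu_0)=b\eta^2p+2(b\eta p)^2\le\eta^2/R.$$

The mutual information between $A$ and the output of the algorithm is therefore at most $n\eta^2/R$.

*A good clustering reveals much of $A$.* Let $u(p)=\frac1D\sum_{d\le D}(1-(1-p)^d)$, and put $u_0=u(p)$ and $u_1=u((1+\eta)p)$. These are the probabilities that the target group contains a given coordinate outside $A$ and inside $A$, respectively. Since $(1-2p)^D\ge1/2$, the mean value theorem gives

$$u_1-u_0\ge\eta pD/4\ge2^{-20}\eta.$$

For a clustering $T$, define $c_a=I(T;z_a\mid z_1,\dots,z_{a-1})$. Then $0\le c_a\le\log2$ and $\sum_ac_a\le\log k$. The coordinates are independent and conditioning reduces entropy, so the chain rule gives $I(T;z_S)\le\sum_{a\in S}c_a$ for every set $S$. Hence

$$\bar I_{un}(T)\le u_0\log k+(u_1-u_0)\sum_{a\in A}c_a.$$

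The clustering $z_A$ achieves $u_1\log k$. If $\sum_{a\in A}c_a\le\frac12\log k$, then $T$ loses at least $2^{-21}\eta\log k>\epsilon$. Success therefore implies the event
$$\mathcal E=\Big\{\sum_{a\in A}y_a>b/2\Big\},\qquad y_a=c_a/\log2.$$

*Revealing $A$ takes many features.* Suppose that $A$ were independent of $T$. Using $R^y\le1+Ry$ for $y\in[0,1]$, and $\sum_ay_a\le b$, we get

$$E_AR^{\sum_{a\in A}y_a}\le\prod_{\text{blocks}}\Big(1+\sum_{a\in\text{block}}y_a\Big)\le e^b.$$

The event $\mathcal E$ would then have probability at most $e^bR^{-b/2}\le R^{-b/4}$. Its actual probability is at least $1/2$. Data processing for the indicator of $\mathcal E$ yields

$$\frac{n\eta^2}{R}\ge\frac b8\log R-\log2\ge\frac b{16}\log R.$$

Thus $n\ge K\log R/(16\eta^2)$, which proves the theorem. □

Fix $s$ and $k=2^b$, and let $D\ge b$ and $\epsilon$ be small. At constant confidence, Theorems 3 and 4 show that the required number of features is

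$$\Theta\big(D\log(2D)/\epsilon^2\big).$$

The guarantee of Theorem 2(a) needs this order too, since it implies that of Theorem 3.

The logarithm in Lemma 1 is also necessary. Suppose that, for $s=k=2$, the lemma held with $\kappa$ replaced by $f(\theta^2n)$, where $f$ is nondecreasing and $f(y)=o(\log y)$. The proofs of Theorems 1–3 would then require only $o(D\log D)$ features at fixed $\epsilon$, contradicting Theorem 4.

## 4 Discussion and Summary

Clusterings generalize to relations among unobserved features as well as to individual ones. A group of $D$ features has $s^D$ possible values, but a nearly linear number of observed features controls the information curve up to size $D$ on average. The reason is that the features in a group are selected independently. After conditioning on all but one of them, we face a single-feature problem on a smaller set of instances, and Lemma 1 holds regardless of that set. No independence between the *values* of the features is assumed.

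Three questions remain open. First, for one prescribed size $d$ and no erasures, our bound is quadratic in $d$, and we do not know whether this is necessary. Second, the upper and lower bounds for the average over sizes differ by a factor $s\log k$, apart from the argument of the logarithm. Third, our results concern the number of features only, and we give no efficient implementation of Joint IobMax.
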